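# Equispaced Fourier representations of Matérn processes have a Tracy–Widom aliasing threshold

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Relative aliasing error
3. One frequency spacing for all data sets
4. Threshold analysis
5. Determinant of the covariance matrix
6. Generalizations and conclusions

A. Convergence to the Airy operator

**Abstract**

We ask how coarse an equispaced frequency grid can be if the resulting Fourier representation of a Matérn process on $[0,1]^d$ is to serve every data set, of any size and noise level. For smoothness $\nu$ and length scale $\ell$, the period must exceed the width of the domain by about $\sqrt{2\nu}\,\ell$. As $\nu\to\infty$, the trapezoid rule gives a prior that is indistinguishable from the true one above this threshold, and every choice of nonnegative weights fails below it. In a window of relative width $\nu^{-2/3}$ around the threshold, the worst relative error of the covariance matrix converges, in every dimension, to the norm of an Airy operator. In one dimension, aliasing multiplies the determinant in the likelihood by a factor that converges to the Tracy–Widom distribution function. For half-integer $\nu$ we express this factor exactly through the largest eigenvalue of a Wishart matrix. We also give an explicit frequency spacing, valid for all $\nu$ and $d$, that does not depend on the data.

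## 1 Introduction

In Gaussian process (GP) regression, an unknown function on $D=[0,1]^d$ is given a zero-mean Gaussian prior with kernel $k(x-y)$ and is observed at $N$ points with independent noise of variance $\sigma^2$. Inference goes through the matrix $K+\sigma^2I$, where $K_{i,j}=k(x_i-x_j)$. Barnett, Greengard and Rachh [4] make this tractable for very large $N$ by replacing $k$ with

$$\tilde k(x)=\sum_{j\in\mathbb Z^d}w_j\,e^{2\pi ih\langle j,x\rangle},\tag{1}$$

truncated to $|j|_\infty\le m$. Their weights are those of the trapezoid rule: $w_j$ is $h^d$ times the spectral density at $hj$. At a given bandwidth the number of modes is proportional to $h^{-d}$, so $h$ should be as large as possible. The sum (1) has period $1/h$. We call $p=1/h-1>0$ the *padding* and $\tilde k-k$ the *aliasing error*. Throughout, $k$ is the Matérn kernel with $\nu>0$,

$$k(x)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\kappa|x|)^\nu K_\nu(\kappa|x|),\qquad \kappa=\frac{\sqrt{2\nu}}{\ell}.$$

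Aliasing is usually measured in the uniform norm, both for regression [4, 5] and for sampling [12, 13]. A uniform error $\varepsilon$ gives the bound $N\varepsilon/\sigma^2$ for the posterior mean [4, Theorem 1], so the certified padding grows like $\log(N/\sigma^2)$. Another line of work modifies the weights so that (1) is exact on $D-D$ [2, 3]. This needs a period larger than 2, and for $\nu\ge1$ a period of order $1+\ell\sqrt\nu(1+\log\nu)$ suffices [3].

In this paper we ask how much padding makes $\tilde K$ a good *relative* approximation of $K$ on all point sets at once. The answer is governed by the length

$$\Lambda=\sqrt{2\nu}\,\ell .$$

The uniform norm does not detect this length, since $k$ is already exponentially small in $\nu$ at distance $\Lambda/2$. It appears because a Matérn field is a smoothed white noise, and a linear combination of its values on $D$ can imitate a high derivative and so probe the noise outside $D$. We show that it can reach to distance $\Lambda/2$ and essentially no farther. Periodization therefore becomes visible when the $\Lambda/2$-neighborhoods of $D$ and its periodic images touch. Table 1 compares the resulting conditions with earlier ones.

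| | weights | conclusion | padding |
|---|---|---|---|
| [4, 5] | trapezoid | posterior mean to accuracy $\varepsilon$ | grows like $\ell\nu^{-1/2}\log(N/\sigma^2\varepsilon)$ |
| [3] | modified | no aliasing | $O(1+\ell\sqrt\nu\log\nu)$, and more than 1 |
| Theorem 1 | trapezoid | relative error $\varepsilon$ for all $N,\sigma$ | $\Lambda(1+O_{d,\varepsilon}(\nu^{-2/3}))$ suffices |
| Theorem 3 | any | relative error $\varepsilon<1$ for all $N,\sigma$ | $\Lambda(1-O_{\varepsilon}(\nu^{-2/3}))$ is necessary |

Table 1: *Padding for the Matérn kernel, with $\nu$ large and $\ell$ bounded.*

We also determine the transition itself (Theorem 2) and show that it is a cutoff in total variation (Theorem 4). In one dimension we compute the effect of aliasing on the determinant (Theorems 5 and 6). Theorem 6 is an exact identity and covers the commonly used values $\nu=1/2,3/2,5/2$.

Several of the tools are classical. Relative covariance bounds have long been used in prediction [7] and for random Fourier features [1]. Lemma 1 uses exponential conjugation in the manner of Combes and Thomas [8]. The Hardy space description of correlations across a gap goes back to Helson and Sarason [10], and the semigroup argument in Theorem 6 is Sarason's [14]. Fredholm determinants of products of Hankel operators, and their Airy limits, are familiar from random matrix theory [6, 11, 16]. To our knowledge, the threshold and its connection with random matrices are new.

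Section 2 defines the relative error and Section 3 bounds it. Section 4 locates the threshold, Section 5 treats the determinant, and Section 6 lists what remains open. One technical proof is in Appendix A.

## 2 Relative aliasing error

### 2.1 Definition and consequences for regression

Let $w_j=w_{-j}\ge0$ be summable, and let $\tilde K$ be the covariance matrix of (1). Define

$$\eta(w)=\sup\frac{|\alpha^{\mathsf T}(\tilde K-K)\alpha|}{\alpha^{\mathsf T}K\alpha},$$

where the supremum is over all $N$, all distinct $x_1,\dots,x_N\in D$, and all nonzero $\alpha\in\mathbb R^N$. We write $\eta_{\rm trap}$ for its value at the trapezoid weights and $\eta_{\rm opt}=\inf_w\eta(w)$. Since $\eta(0)=1$, we have $\eta_{\rm opt}\le1$. A value near 1 means that the best weights do little better than discarding the kernel.

**Proposition 2.1.** *Use the trapezoid weights, with $\eta=\eta_{\rm trap}<1$ and $\sigma>0$. At every point of $D$, the posterior variance for $\tilde k$ divided by that for $k$ lies in $[1-\eta,1+\eta]$. If $\mu$ and $\mu_m$ are the posterior means at the data points for $k$ and for the truncated sum, and $y$ is the data, then*

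$$\frac{\|\mu-\mu_m\|}{\|y\|}\le\frac{\eta}{1-\eta}+\frac N{\sigma^2}\sum_{|j|_\infty>m}w_j .\tag{2}$$

*Proof.* The posterior variance at $x$ is $\min_\alpha\operatorname{Var}(f(x)-\alpha^{\mathsf T}y)$, and each of these variances changes by a factor in $[1-\eta,1+\eta]$.

Put $C=K+\sigma^2I$, so that $\mu=y-\sigma^2C^{-1}y$. From $(1-\eta)C\preceq\tilde C\preceq(1+\eta)C$ we get $\sigma^2\|\tilde C^{-1}-C^{-1}\|\le\eta/(1-\eta)$. Truncation changes $\tilde C$ by at most $N\sum_{|j|_\infty>m}w_j$ in norm, and so changes $\tilde C^{-1}$ by at most $\sigma^{-4}$ times as much. □

### 2.2 Operator formulation

In the proofs we multiply all lengths by $\kappa$. The domain, period and padding become

$$Q=[0,a]^d\ \text{ with } a=\kappa,\qquad P=\kappa/h,\qquad t=P-a=\kappa p .$$

We use the transform $\hat f(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$ and put $s=\nu+d/2$. Let $\mathcal H$ be the real Sobolev space $H^{-s}(\mathbb R^d)$, normed so that

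$$W=(1-\Delta)^{-s/2}:\mathcal H\to L^2(\mathbb R^d)$$

is unitary. Then $\langle\delta_x,\delta_y\rangle=c_0k(x-y)$ for a constant $c_0>0$.

For a closed set $S$, let $\mathcal H(S)$ be the subspace of distributions supported in $S$, with orthogonal projection $\Pi_S$. The $\delta_x$ with $x\in Q$ span a dense subspace of $\mathcal H(Q)$, as one sees by shrinking, mollifying and taking Riemann sums. Let $\tau_x$ denote translation by $x$. For the trapezoid weights, Poisson summation gives $\tilde k(x)=\sum_jk(x+jP)$, and hence

$$\eta_{\rm trap}=\|E\|,\qquad E=\sum_{j\ne0}E_j,\qquad E_j=\Pi_Q\,\tau_{jP}\big|_{\mathcal H(Q)} .\tag{3}$$

The series converges in norm by Lemma 1 below.

For general weights put $\|f\|_w^2=c_0\sum_jw_j|\hat f(2\pi j/P)|^2$. If $\eta(w)$ is finite, then

$$(1-\eta(w))\|f\|^2\le\|f\|_w^2\le(1+\eta(w))\|f\|^2\tag{4}$$

for all $f\in\mathcal H$ supported in a translate of $Q$. This follows from the definition by density, because each $\hat f(\omega)$ is a continuous functional on $\mathcal H(Q)$.

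## 3 One frequency spacing for all data sets

For $t\ge0$ define

$$\mathcal I(t)=\sup_{0\le y<1}\,(ty-2s\operatorname{artanh}y).$$

This function is convex and vanishes on $[0,2s]$, so $\mathcal I(rt)\ge r\mathcal I(t)$ for $r\ge1$. For $u\ge0$,

$$\mathcal I(2s+u)=\int_0^u\sqrt{\frac{x}{2s+x}}\,dx\ \ge\ \frac{2u^{3/2}}{3\sqrt{2s+u}} .\tag{5}$$

The following lemma says that $Wf$ extends about a distance $s$ beyond the convex hull of the support of $f$. In the original units this distance is about $\Lambda/2$.

**Lemma 1** (Localization). *Let $|\theta|=1$ and let $f\in\mathcal H$ be supported in $\{\langle\theta,x\rangle\le0\}$. For $0\le y<1$ and $r\ge0$,*

$$\|e^{y\langle\theta,x\rangle}Wf\|_2\le\Big(\frac{1+y}{1-y}\Big)^{s/2}\|f\|,\qquad \|1_{\{\langle\theta,x\rangle\ge r\}}Wf\|_2^2\le e^{-\mathcal I(2r)}\|f\|^2 .\tag{6}$$

*If $f,g\in\mathcal H$ are supported in convex sets at distance $r$ from each other, then*

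$$|\langle f,g\rangle|\le e^{-\mathcal I(r)}\|f\|\|g\| .\tag{7}$$

*Proof.* By rotation and density we may take $\theta=e_1$ and $f\in C_c^\infty$. Write $\omega=(\omega_1,\omega')$ and $\gamma=(1+|\omega'|^2)^{1/2}$. As a function of $\omega_1$, $(\gamma-i\omega_1)^{-s}$ is the transform of $1_{\{x_1<0\}}|x_1|^{s-1}e^{\gamma x_1}/\Gamma(s)$. So $\hat\phi=(\gamma-i\omega_1)^{-s}\hat f$ defines a function $\phi$ supported in $\{x_1\le0\}$, with $\|\phi\|_2=\|f\|$, and

$$\widehat{Wf}=\Big(\frac{\gamma-i\omega_1}{\gamma+i\omega_1}\Big)^{s/2}\hat\phi .$$

Multiplication by $e^{yx_1}$ replaces $\omega_1$ by $\omega_1+iy$. This does not increase the norm of $\phi$. The quotient in parentheses has no zero or pole in the strip that is crossed, and its modulus there is at most $(\gamma+y)/(\gamma-y)\le(1+y)/(1-y)$. This proves the first inequality, and optimizing over $y$ gives the second.

For (7), choose coordinates in which the supports lie in $\{x_1\le0\}$ and $\{x_1\ge r\}$. Apply Cauchy–Schwarz to $\int(e^{yx_1}Wf)(e^{-yx_1}Wg)$ and optimize over $y$ again. □

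**Theorem 1.** *Let $0<\varepsilon\le1$ and $L=\log(2\cdot3^d/\varepsilon)$. For all $d$, $\nu$ and $\ell$, we have $\eta_{\rm trap}\le\varepsilon$ whenever $\mathcal I(\kappa p)\ge L$. In particular, this holds if*

$$p\ \ge\ \frac{\ell}{\sqrt{2\nu}}\Big(2\nu+d+(9sL^2)^{1/3}+\frac{3L}{\sqrt2}\Big).$$

*Proof.* At most $3^{dr}$ indices have $|j|_\infty=r$, and for each of them $Q$ and $Q+jP$ are at distance at least $rP-a\ge rt$. By (7),

$$\|E\|\le\sum_{r\ge1}\big(3^de^{-\mathcal I(t)}\big)^r\le\sum_{r\ge1}(\varepsilon/2)^r\le\varepsilon .$$

The number $u=(9sL^2)^{1/3}+3L/\sqrt2$ satisfies $u^3\ge\frac94L^2(2s+u)$, so the last assertion follows from (5). □

**Remark 3.1.** Take $d=2$, $\nu=3/2$ and $\ell=0.1$. The padding $p=1.1$ keeps the first term of (2) below $10^{-3}$ for every data set. For $N=10^9$ and $\sigma=0.1$, the same accuracy through [4, Theorem 1] and [5, Corollary 6] calls for $p\approx5.7$, which is about ten times as many modes at the same bandwidth.

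## 4 Threshold analysis

By the *threshold regime* we mean that $d$ is fixed, $\nu\to\infty$, $\ell$ may vary but stays bounded, and

$$p=\Lambda\big(1+z_\nu(2\nu)^{-2/3}\big)>0,\qquad z_\nu\to z\in[-\infty,\infty].$$

With $\beta=(2s)^{1/3}$, this gives

$$t=2s+\beta z_s,\qquad z_s\to z,\qquad a/\beta\to\infty .$$

For real $z$, let $A_z$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(z+x+y)$, and put

$$\rho(z)=\|A_z\|,\qquad F_2(z)=\det(I-A_z^2).$$

The function $F_2$ is the Tracy–Widom distribution function [16], and $0<\rho(z)<1$. Up to a translation, $A_z$ is the compression to $L^2(z/2,\infty)$ of the unitary operator on $L^2(\mathbb R)$ with kernel $\operatorname{Ai}(x+y)$. Hence $\rho$ is nonincreasing and tends to 1 at $-\infty$. It tends to 0 at $+\infty$ because $\operatorname{Ai}$ decays.

### 4.1 Correlations across a gap

In this subsection the dimension is one and $s>1/2$. Write $\check\phi(\xi)=\int\phi(x)e^{i\xi x}dx$ and $\omega=\xi/\beta$. For $f\in\mathcal H((-\infty,c])$ and $g\in\mathcal H([c',\infty))$, define $U_cf$ and $V_{c'}g$ by

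$$(U_cf)^\vee(\xi)=\frac{e^{ic\omega}\hat f(\omega)}{\sqrt\beta\,(1-i\omega)^s},\qquad (V_{c'}g)^\vee(\xi)=\frac{e^{-ic'\omega}\hat g(-\omega)}{\sqrt\beta\,(1-i\omega)^s}.$$

As in the proof of Lemma 1, these maps are isometries into $L^2(0,\infty)$. If $c'-c=2s+\beta z>0$, Plancherel's theorem gives

$$\langle f,g\rangle=\langle U_cf,\,H_{s,z}V_{c'}g\rangle ,\tag{8}$$

where the symmetric Hankel operator $H_{s,z}$ is defined by

$$\langle\phi,H_{s,z}\psi\rangle=\frac1{2\pi}\int_{\mathbb R}\check\phi\,\check\psi\,M_{s,z}\,d\xi,\qquad M_{s,z}(\xi)=e^{iz\xi+2is(\omega-\arctan\omega)} .\tag{9}$$

As $s\to\infty$, $M_{s,z}(\xi)\to e^{iz\xi+i\xi^3/3}$ locally uniformly on $\mathbb C$. The next lemma, proved in Appendix A, turns this into convergence in the trace norm $\|\cdot\|_1$.

**Lemma 2** (Airy limit). *If $2s+\beta z>0$, then $\|H_{s,z+u}\|_1\le C(s,z)e^{-u/2}$ for all $u\ge0$. If $s\to\infty$ and $z_s\to z\in\mathbb R$, then $C(s,z_s)$ stays bounded and $\|H_{s,z_s}-A_z\|_1\to0$.*

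Only the outermost parts of $Wf$ and $Wg$ contribute to (8). This will let us treat the faces of the cube separately.

**Lemma 3.** *Let $s\to\infty$ and $z_s\to z\in\mathbb R$. Uniformly over $t'\ge2s+\beta z_s$, $f\in\mathcal H((-\infty,0])$ and $g\in\mathcal H([t',\infty))$,*

$$|\langle f,g\rangle|\le\rho(z)\,\|1_{\{x>0.9s\}}Wf\|_2\,\|1_{\{x<t'-0.9s\}}Wg\|_2+o(1)\|f\|\|g\| .$$

*Proof.* Suppose the inequality fails by a fixed margin along a sequence of unit vectors $f,g$. Pass to a subsequence on which $(t'-2s)/\beta\to z'\in[z,\infty]$ and the weak limits $U_0f\rightharpoonup\phi$ and $V_{t'}g\rightharpoonup\psi$ exist. If $z'=\infty$, then $\langle f,g\rangle\to0$ by (5) and (7), a contradiction. Otherwise, Lemma 2 and the compactness of $A_{z'}$ give

$$|\langle f,g\rangle|\to|\langle\phi,A_{z'}\psi\rangle|\le\rho(z)\|\phi\|_2\|\psi\|_2 .$$

The function $\sqrt\beta\,(Wf)(s+\beta x)$ has Fourier transform $e^{is(\omega-\arctan\omega)}(U_0f)^\vee(\xi)$. The unimodular factor tends pointwise to $e^{i\xi^3/6}$, so this function converges weakly to a limit of norm $\|\phi\|_2$. Its restriction to $\{x>-0.1s/\beta\}$ has the same weak limit. Therefore $\liminf\|1_{\{x>0.9s\}}Wf\|_2\ge\|\phi\|_2$. By reflection the corresponding bound holds for $g$ and $\psi$, and we again have a contradiction. □

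We next construct functionals at the two ends of $[0,a]$. Let $n=\lfloor s\rfloor$. For a real, compactly supported $\phi\in L^2(\mathbb R)$, put

$$v_\phi=(1+\partial_x)^n\big[\beta^{-1/2}\phi(x/\beta)\big],\qquad u_\phi(x)=v_\phi(a-x).$$

Then $\hat v_\phi(\omega)=\sqrt\beta\,(1+i\omega)^n\hat\phi(\xi)$, so $\|v_\phi\|\le\|\phi\|_2$. Let $U$ and $V$ be the restrictions of $U_a$ and $V_0$ to $\mathcal H([0,a])$.

**Lemma 4.** *In the threshold regime with $d=1$ and $z$ finite,*

$$\|E-(U^*A_zV+V^*A_zU)\|_1\to0 .\tag{10}$$

*For $\phi\in C_c^\infty(0,\infty)$, the functions $u_\phi$ and $v_\phi$ are eventually supported in $[0,a]$, and*

$$Uu_\phi=Vv_\phi\to\phi,\qquad Uv_\phi=Vu_\phi\rightharpoonup0,\qquad\|u_\phi\pm v_\phi\|^2\to2\|\phi\|_2^2 .\tag{11}$$

*Proof.* By (8), $E_j=E_{-j}^*=U^*H_{s,\,z_s+(j-1)P/\beta}V$ for $j\ge1$. Since $P/\beta\to\infty$, Lemma 2 gives (10).

The supports lie in $[0,a]$ because $a/\beta\to\infty$, and the two equalities in (11) hold by reflection. The transform $(Vv_\phi)^\vee=(1-i\omega)^{n-s}\check\phi$ converges to $\check\phi$ in $L^2$. Also

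$$(Uv_\phi)^\vee(\xi)=e^{i(a+2n)\xi/\beta}\Big[e^{-2in(\omega-\arctan\omega)}(1-i\omega)^{n-s}\hat\phi(\xi)\Big].$$

The bracket converges in $L^2$, so the product tends weakly to zero by the Riemann–Lebesgue lemma. Finally, $\langle u_\phi,v_\phi\rangle=\langle Uu_\phi,Uv_\phi\rangle\to0$. □

### 4.2 Trapezoid weights

The following theorem gives the shape of the transition. The limit does not depend on $d$ or $\ell$.

**Theorem 2.** *In the threshold regime, $\eta_{\rm trap}\to\rho(z)$ if $z$ is finite, and $\eta_{\rm trap}\to0$ if $z=+\infty$.*

*Proof.* The case $z=+\infty$ follows from Theorem 1. Let $z$ be finite, so that $t/2s\to1$.

*Upper bound.* If $j\notin\{0,\pm e_1,\dots,\pm e_d\}$, then $Q$ and $Q+jP$ are at distance at least $\max(\sqrt2,|j|_\infty)\,t$. By (7), $\|E_j\|\le\exp(-|j|_\infty\mathcal I(\sqrt2\,t)/\sqrt2)$. Since $\mathcal I(\sqrt2\,t)\to\infty$, these terms contribute $o(1)$ to (3) in total.

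For the other terms let $f\in C_c^\infty$ be supported in $Q$, with $\|f\|=1$. Define

$$S_i^+=\{x_i>a+0.8s\},\qquad S_i^-=\{x_i<-0.8s\}.$$

We claim that, uniformly in $f$,

$$|\langle f,\tau_{Pe_i}f\rangle|\le\rho(z)\|1_{S_i^+}Wf\|_2\|1_{S_i^-}Wf\|_2+o(1).\tag{12}$$

Take the Fourier transform in the variables other than $x_i$, fix the frequency $\omega'$, and dilate $x_i$ by $\gamma=(1+|\omega'|^2)^{1/2}$. This gives the one-dimensional setting with the same $s$ and with gap $\gamma t\ge t$. The sets $S_i^\pm$ now begin at distance $0.8\gamma s$ from the interval containing the support.

If $\gamma\le9/8$, this distance is at most $0.9s$, and we apply Lemma 3 to the real and imaginary parts. If $\gamma>9/8$, then (7) bounds the correlation by $e^{-\mathcal I(9t/8)}=o(1)$. Integrating over $\omega'$ and using Cauchy–Schwarz proves (12). It follows that

$$|\langle f,Ef\rangle|\le\rho(z)\sum_{i,\pm}\|1_{S_i^\pm}Wf\|_2^2+o(1).$$

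Two different sets $S_i^\pm$ are either disjoint or meet inside a half-space at distance $0.8\sqrt2\,s>1.1s$ from $Q$. By (6), $|Wf|^2$ has mass at most $e^{-\mathcal I(2.2s)}=o(1)$ in such a half-space. So the sum is at most $1+o(1)$, and $\limsup\|E\|\le\rho(z)$.

*Lower bound.* First let $d=1$ and $f=u_\phi+v_\phi$. By (11), $Uf$ and $Vf$ converge weakly to $\phi$. By (10) and compactness,

$$\langle f,Ef\rangle/\|f\|^2\to\langle\phi,A_z\phi\rangle/\|\phi\|_2^2 .$$

Since $A_z$ is symmetric, $\liminf\|E\|\ge\rho(z)$.

For $d>1$, place the points on the edge $[0,a]e_1$ of $Q$. There $k$ is the one-dimensional Matérn kernel with the same $\nu$, and the terms with $j\in\mathbb Ze_1$ form its one-dimensional periodization. For every other $j$, the edge and its translate by $jP$ are at distance at least $\max(P,|j|_\infty P-a)\ge|j|_\infty(t+a/2)$. Since $a/\beta\to\infty$, (5) gives $\mathcal I(t+a/2)\to\infty$. By (7), these terms contribute $o(1)$. □

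### 4.3 Arbitrary weights

Changing the weights in (1) would preserve the Toeplitz structure used in [4]. The next theorem shows that it cannot move the threshold, and that inside the window it gains less than a factor of two.

**Theorem 3.** *In the threshold regime, $\liminf\eta_{\rm opt}\ge\rho(z)/(2-\rho(z))$ if $z$ is finite, and $\eta_{\rm opt}\to1$ if $z=-\infty$.*

*Proof.* The restriction of (1) to an edge of the cube is a one-dimensional sum of the same form, so we may assume $d=1$. Take any sequence of weights with $\eta(w)\le1$ and $\eta(w)\to\eta$, and write $\omega_j=2\pi j/P$.

*The case of finite $z$.* Define the measure

$$\mathfrak m_s=c_0\beta\sum_jw_j(1+\omega_j^2)^n\,\delta_{\beta\omega_j}.$$

For a real, compactly supported $\chi\in L^2$ and large $s$, (4) gives

$$\int|\hat\chi|^2d\mathfrak m_s=\|v_\chi\|_w^2\le(1+\eta(w))\|\chi\|_2^2 .$$

The choice $\chi=e^{-x}1_{[0,1]}$ has $|\hat\chi|^2\ge(1-e^{-1})^2/(1+\xi^2)$, so $\int(1+\xi^2)^{-1}d\mathfrak m_s$ stays bounded. By approximation, every real Schwartz function $\chi$ then satisfies

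$$\limsup\int|\hat\chi|^2d\mathfrak m_s\le(1+\eta)\|\chi\|_2^2 .\tag{13}$$

Let $\phi\in C_c^\infty(0,\infty)$ have norm 1 and put $f=u_\phi\pm v_\phi$. Since $e^{iP\omega_j}=1$, replacing $v_\phi$ by $\tau_Pv_\phi$ does not change $\|f\|_w$. This gives

$$\|f\|_w^2=\int|G_s|^2d\mathfrak m_s,\qquad G_s=e^{i\vartheta_s}\check\phi\pm e^{-i\vartheta_s}\hat\phi,\qquad\vartheta_s(\xi)=\frac{t\omega}2-n\arctan\omega .$$

We have $\vartheta_s\to z\xi/2+\xi^3/6$ locally uniformly. So $G_s$ converges to the Fourier transform $G$ of a real Schwartz function, and $(1+\xi^2)(|G_s|^2-|G|^2)\to0$ uniformly. Passing to the limit in (9) shows that

$$\frac1{2\pi}\int|G|^2d\xi=2\pm2\langle\phi,A_z\phi\rangle .$$

Now (4), (11) and (13) give $1-\eta\le(1+\eta)(1\pm\langle\phi,A_z\phi\rangle)$. Optimizing over $\phi$ and the sign, we obtain $1-\eta\le(1+\eta)(1-\rho(z))$, which is the claim.

*The case $z=-\infty$.* We construct a functional whose transform nearly vanishes on the frequency grid. Choose $B$ with $B/\beta\to\infty$, $B=o(a)$ and $B=o(2s-t)$. Let $r$ be the integer with

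$$r\equiv n\pmod 2,\qquad t/2+B\le r<t/2+B+2,$$

and put $b=P/2-r$. For large $s$ we have $0\le r\le n$ and $0<b\le a/2-B$. Fix a real $\phi\in C_c^\infty(-1,1)$ of norm 1, put $\phi_B(x)=B^{-1/2}\phi(x/B)$, and define

$$f=\tau_{-b}(1+\partial_x)^{\frac{n+r}2}(1-\partial_x)^{\frac{n-r}2}\phi_B-\tau_b(1-\partial_x)^{\frac{n+r}2}(1+\partial_x)^{\frac{n-r}2}\phi_B,\qquad g=(1+\partial_x)^n\phi_B''' .$$

Both functions are supported in $[-a/2,a/2]$, and

$$\hat f(\omega)=2i\,\hat\phi_B(\omega)(1+\omega^2)^{n/2}\sin\big(P\omega/2-r(\omega-\arctan\omega)\big).$$

Since $P\omega_j/2=\pi j$ and $|\omega-\arctan\omega|\le|\omega|^3/3$, we have $|\hat f(\omega_j)|\le\frac23r|\hat g(\omega_j)|$ for all $j$. By (4),

$$(1-\eta(w))\|f\|^2\le\|f\|_w^2\le\tfrac89r^2\|g\|^2\le s^2B^{-6}\|\phi'''\|_2^2\to0 .$$

On the other hand, substitute $\omega=\xi/B$ in the integral for $\|f\|^2$. Since $r/B^3\to0$ and $P/B\to\infty$, dominated convergence and the Riemann–Lebesgue lemma give $\|f\|^2\to2$. Hence $\eta=1$. □

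### 4.4 Total variation

Let $\mathrm{TV}(w)$ be the supremum, over finite subsets of $D$, of the total variation distance between $\mathcal N(0,K)$ and $\mathcal N(0,\tilde K)$. It measures how well the two priors can be told apart from any number of noiseless observations.

**Theorem 4.** *Fix $d$, $\ell$ and $c>0$, and let $p=c\Lambda$ and $\nu\to\infty$. If $c>1$, then $\mathrm{TV}(w)\to0$ for the trapezoid weights. If $c<1$, then $\inf_w\mathrm{TV}(w)\to1$.*

*Proof.* Let $c<1$ and fix $R>1$. If all the ratios $\alpha^{\mathsf T}\tilde K\alpha/\alpha^{\mathsf T}K\alpha$ lay in $[1/R,R]$, rescaling the weights would give $\eta_{\rm opt}\le(R^2-1)/(R^2+1)$. For large $\nu$ this contradicts Theorem 3. So for every $w$, some linear statistic has a variance ratio outside $[1/R,R]$. The total variation distance between two such centered normal laws tends to 1 as $R\to\infty$.

Let $c>1$, so that $z_s=(t-2s)/\beta$ is of order $\nu^{2/3}$. We bound the Hilbert–Schmidt norm of $E$, identifying $\mathcal H$ with $L^2$ through $W$. Constants $C$ depend only on $d$. By symmetry, consider $j$ with $j_1=|j|_\infty=r$. Then

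$$\|E_j\|_{\rm HS}\le\|\Pi_QY\|_{\rm HS},\qquad Y=\Pi_{\{x_1\le a\}}\Pi_{\{x_1\ge rP\}} .$$

The operator $Y$ commutes with translations in $x'=(x_2,\dots,x_d)$. Its fiber $Y(\omega')$ is described by (8) with gap $\gamma(rP-a)\ge2s+\beta\gamma rz_s$. So Lemma 2 gives $\|Y(\omega')\|_{\rm HS}^2\le Ce^{-\gamma rz_s}$.

The function $\varpi(x')=\prod_{i\ge2}\cosh(x_i/(a+s))$ is an average of exponentials, so (6) gives $\|\varpi\Pi_Q\|\le C$. Therefore

$$\|E_j\|_{\rm HS}^2\le C\|\varpi^{-1}Y\|_{\rm HS}^2\le C\int\varpi^{-2}dx'\int\|Y(\omega')\|_{\rm HS}^2\,d\omega'\le C(a+s)^{d-1}e^{-rz_s}.$$

Summing over $j$ gives $\|E\|_{\rm HS}\to0$.

The eigenvalues $\lambda_i$ of $K^{-1}\tilde K-I$ are those of a compression of $E$. Once $\|E\|\le1/2$, the Kullback–Leibler divergence $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))$ is at most $\frac12\|E\|_{\rm HS}^2$. Pinsker's inequality completes the proof. □

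## 5 Determinant of the covariance matrix

The likelihood used to fit hyperparameters contains $\det(K+\sigma^2I)$. In this section we find how aliasing changes it. Let $d=1$, use the trapezoid weights, let $\sigma\ge0$, and let $x_1,x_2,\dots$ be distinct and dense in $[0,1]$. Define

$$\mathcal R=\lim_{N\to\infty}\frac{\det(\tilde K+\sigma^2I)}{\det(K+\sigma^2I)},\qquad \mathcal D=\lim_{N\to\infty}\mathrm{KL}\big(\mathcal N(0,\tilde K+\sigma^2I)\,\big\|\,\mathcal N(0,K+\sigma^2I)\big).$$

We use the identity $\det(I+XY)=\det(I+YX)$ and the fact that the Fredholm determinant is Lipschitz on sets bounded in trace norm [15].

**Theorem 5.** *Both limits exist and do not depend on $\sigma$ or on the points. In the threshold regime with $z$ finite,*

$$\mathcal R\to F_2(z),\qquad\mathcal D\to-\tfrac12\log F_2(z).$$

*Proof.* By (8) and Lemma 2, $E$ is trace class. Define $\Phi:\mathbb R^N\to\mathcal H([0,a])$ by $\Phi e_i=c_0^{-1/2}\delta_{x_i}$. Then $K=\Phi^*\Phi$ and $\tilde K-K=\Phi^*E\Phi$. The ratio of determinants is $\det(I+ER_N)$, where

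$$R_N=\Phi(\Phi^*\Phi+\sigma^2I)^{-1}\Phi^*,\qquad\langle f,(I-R_N)f\rangle=\min_\alpha\big(\|f-\Phi\alpha\|^2+\sigma^2|\alpha|^2\big).$$

For $f=\delta_x$ the minimum tends to zero, as one sees by averaging over many data points close to $x$. Since $0\preceq R_N\preceq I$, it follows that $R_N\to I$ strongly, and so $ER_N\to E$ in trace norm. Thus

$$\mathcal R=\det(I+E),\qquad\mathcal D=\tfrac12(\operatorname{tr}E-\log\mathcal R).$$

Now put $Jf=(Uf,Vf)$ and $\mathbf A=\begin{pmatrix}0&A_z\\A_z&0\end{pmatrix}$. By (10), $\|E-J^*\mathbf AJ\|_1\to0$. By (11), $U^*\phi-u_\phi\to0$ and $V^*\phi-v_\phi\to0$, and therefore $JJ^*\to I$ weakly.

Write $\mathbf A=\mathbf A_1\mathbf A_2$ with Hilbert–Schmidt factors. Approximating these by operators of finite rank shows that $\mathbf A_2JJ^*\mathbf A_1\to\mathbf A_2\mathbf A_1$ in trace norm. Hence $\operatorname{tr}E\to\operatorname{tr}\mathbf A=0$ and $\det(I+E)\to\det(I+\mathbf A)=\det(I-A_z^2)$. □

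For half-integer $\nu$ a random matrix is present before any limit in $\nu$ is taken. For an integer $n\ge1$, define $\rho_n(t)\ge0$ by

$$\rho_n(t)^2=\max_q\frac{\int_t^\infty q(x)^2e^{-2x}dx}{\int_0^\infty q(x)^2e^{-2x}dx},$$

where $q$ ranges over nonzero real polynomials of degree less than $n$.

**Theorem 6.** *Let $\nu=n-\frac12$. Let $\lambda_{\max}$ be the largest eigenvalue of $ZZ^*$, where $Z$ is an $n\times n$ matrix of independent standard complex Gaussians with $\mathbb E|Z_{i,j}|^2=1$. For every $\ell>0$ and $0<h<1$,*

$$\mathcal R=\frac{\mathbb P(\lambda_{\max}\le2\kappa p)}{(1-e^{-\kappa/h})^{2n}},\tag{14}$$

*and*

$$\frac{\rho_n(\kappa p)-\rho_n(\kappa)}2\le\eta_{\rm opt}\le\eta_{\rm trap}\le\frac{2\rho_n(\kappa p)}{1-\rho_n(\kappa p)} .\tag{15}$$

*Proof.* Here $s=n$. Let $\mathcal M=\mathcal H((-\infty,a])^\perp$. If $f\in\mathcal M$, the function $(1-\partial_x^2)^{-n}f$, whose value at $x$ is $\langle f,\delta_x\rangle$, vanishes for $x\le a$. Since $(1-\partial_x^2)^n$ is local, $f$ is supported in $[a,\infty)$. Hence

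$$\mathcal M\subset\mathcal H([a,\infty)),\qquad\mathcal H([0,a])=\mathcal H([0,\infty))\ominus\mathcal M .\tag{16}$$

Both $\mathcal H([0,\infty))$ and $\mathcal M$ are invariant under translation to the right. So the compressions $T_x$ of $\tau_x$ to $\mathcal H([0,a])$ satisfy $T_xT_y=T_{x+y}$ for $x,y\ge0$. With $T=T_P$, we have $E_j=T^j$ for $j\ge1$.

*Singular values of $T$.* By (16), $\Pi_{(-\infty,a]}$ maps $\mathcal H([a,\infty))$ into $\mathcal H(\{a\})$. By reflection, $\Pi_{[P,\infty)}$ maps $\mathcal H((-\infty,P])$ into $\mathcal H(\{P\})$. Therefore

$$TT^*=\Pi_{[0,a]}\Pi_{[P,P+a]}\Pi_{[0,a]}=\Pi_{\{a\}}\Pi_{[P,\infty)}\Pi_{\{a\}} .$$

The space $\mathcal H(\{a\})$ is spanned by $\delta_a,\dots,\delta_a^{(n-1)}$. The unitary map $(1+\partial_x)^{-n}:\mathcal H\to L^2(\mathbb R)$ sends it onto the functions $1_{\{x>a\}}q(x-a)e^{-(x-a)}$ with $\deg q<n$. The same map sends $\mathcal H([P,\infty))$ onto $L^2(P,\infty)$. So $\|T\|=\rho_n(t)<1$, and

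$$\det(I-TT^*)=\frac{\det\big[\int_0^tx^{i+j}e^{-2x}dx\big]_{i,j=0}^{n-1}}{\det\big[\int_0^\infty x^{i+j}e^{-2x}dx\big]_{i,j=0}^{n-1}} .$$

The eigenvalues of $ZZ^*$ have joint density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_ie^{-\lambda_i}$ on $(0,\infty)^n$ [9, Chapter 3]. By Andréief's identity, the quotient above equals $\mathbb P(\lambda_{\max}\le2t)$.

*Eigenvalues of $T$.* Identify $f\in\mathcal H([0,a])$ with the function $y\mapsto\langle f,\delta_y\rangle$ on $[0,a]$. On the positive axis, $k(x)$ is $e^{-x}$ times a polynomial of degree $n-1$. So the functions $T\delta_x=c_0k(P+x-y)$, for $0\le x\le a$, span the space $\{e^yq(y):\deg q<n\}$, which is therefore the range of $T$. By the semigroup property, $T$ acts on this space by $e^yq(y)\mapsto e^{y-P}q(y-P)$. Hence $\det(I-T)=(1-e^{-P})^n$.

Summing the geometric series in (3) gives

$$I+E=(I-T)^{-1}(I-TT^*)(I-T^*)^{-1},$$

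and taking determinants proves (14). The upper bound in (15) follows from $\|E\|\le2\sum_{j\ge1}\|T\|^j$.

The lower bound in (15) is trivial unless $t<a$. In that case choose unit vectors $u\in\mathcal H(\{a\})$ and $v\in\mathcal H(\{0\})$ with $\langle u,\tau_Pv\rangle=\rho_n(t)$. The computation of $\|T\|$, applied to a gap of length $a$, gives $|\langle u,v\rangle|\le\rho_n(a)$. The functionals $u-v$ and $u-\tau_Pv$ have the same $w$-norm, and each is supported in an interval of length at most $a$. For $\eta(w)\le1$, (4) gives

$$(1-\eta(w))(1-\rho_n(a))\le(1+\eta(w))(1-\rho_n(t)),$$

so $\eta(w)\ge(\rho_n(t)-\rho_n(a))/2$. □

**Remark 5.1.** For $\nu=1/2$, formula (14) reads $\mathcal R=(1-e^{-2t})/(1-e^{-P})^2$. The same value comes from the two noiseless points $0$ and $a$, using $\tilde k(x)=\cosh(P/2-|x|)/\sinh(P/2)$. For large $n$, (14) agrees with Theorem 5 by Johansson's theorem [11] that $(\lambda_{\max}-4n)/(2(2n)^{1/3})$ has limiting distribution $F_2$.

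## 6 Generalizations and conclusions

For the Matérn kernel, the frequency spacing can be fixed before the data are seen. A padding slightly larger than $\sqrt{2\nu}\,\ell$ serves every data set when $\nu$ is large, and no reweighting of the grid allows an asymptotically smaller one. Theorems 1 and 6 give explicit statements for small $\nu$. These results concern aliasing only: by (2), our guarantee still requires the truncation parameter $m$ to grow with $N/\sigma^2$.

Two questions are left open. Inside the window, $\eta_{\rm opt}$ is determined only to lie asymptotically between $\rho/(2-\rho)$ and $\rho$. For $d\ge2$ we have not found the limit of the determinant, to which many transverse modes on each face should contribute.

## A Convergence to the Airy operator

*Proof of Lemma 2.* Let $\mathcal C$ be the contour that comes in from infinity along $\arg\xi=5\pi/6$, follows the unit circle through $i$, and leaves along $\arg\xi=\pi/6$. On it, $\operatorname{Im}\xi\ge1/2$. We have

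$$M_{s,z}(\xi)=e^{i(2s+\beta z)\omega}\Big(\frac{1-i\omega}{1+i\omega}\Big)^s ,$$

and the singularity at $\xi=i\beta$ lies above $\mathcal C$ because $\beta>1$. Since $2s+\beta z>0$, this function is bounded and analytic between $\mathbb R$ and $\mathcal C$, and it decays exponentially along $\mathcal C$.

For $\phi,\psi\in C_c^\infty(0,\infty)$, the transforms $\check\phi$ and $\check\psi$ decay rapidly in the closed upper half-plane, so the integral in (9) can be moved to $\mathcal C$. Thus $H_{s,z}$ has kernel

$$\frac1{2\pi}\int_{\mathcal C}M_{s,z}(\xi)\,e^{i\xi x}e^{i\xi y}\,d\xi .$$

The standard contour integral for $\operatorname{Ai}$ gives the same formula for $A_z$, with $e^{iz\xi+i\xi^3/3}$ in place of $M_{s,z}$. The kernel $e^{i\xi x}e^{i\xi y}$ has rank one and trace norm $1/(2\operatorname{Im}\xi)\le1$. Hence

$$\|H_{s,z+u}\|_1\le\frac{e^{-u/2}}{2\pi}\int_{\mathcal C}|M_{s,z}|\,|d\xi|,\qquad\|H_{s,z_s}-A_z\|_1\le\frac1{2\pi}\int_{\mathcal C}\big|M_{s,z_s}-e^{iz\xi+i\xi^3/3}\big|\,|d\xi| .$$

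The first inequality gives the first assertion. For the others, by dominated convergence it suffices to find an integrable bound for $|M_{s,z_s}|$ on $\mathcal C$ that is independent of $s$. On the arc the convergence is uniform, and the two rays are symmetric. For $\omega=re^{i\pi/6}$,

$$\operatorname{Im}(\omega-\arctan\omega)=\int_0^r\frac{x^2(1+x^2/2)}{1+x^2+x^4}\,dx\ge\int_0^r\frac{x^2\,dx}{2(1+x^2)}\ge\frac{r^3}{6(1+r^2)} .$$

Choose $z_0\ge\sup|z_s|$ and $\beta_0^2>3z_0$. For $\beta\ge\beta_0$ we obtain, on the rays,

$$|M_{s,z_s}(\xi)|\le\exp\Big(\frac{z_0|\xi|}2-\frac{|\xi|^3}{6(1+|\xi|^2/\beta_0^2)}\Big),$$

which is integrable. □
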